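# A MODIFIED NEWTON METHOD IDENTIFYING THE ACTIVE CONSTRAINTS OF CONTINUOUS MONOTONE VARIATIONAL INEQUALITIES ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dussault and Marcotte gave a descent method for monotone variational inequalities on a polytope. It identifies the active constraints and converges quadratically when the mapping is strongly monotone and the solution strictly complementary. We show that identification requires neither hypothesis, nor any substitute for them. For every continuous monotone or pseudomonotone mapping, our algorithm at least halves the gap function at each iteration, converges to a solution, and has exactly the active set of that solution after finitely many iterations.

For normalized Lipschitz mappings, identification takes $O(mn\log(1/\delta))$ evaluations. Here $n$ and $m$ count variables and constraints, and $\delta$ is the least gap on a face containing no solution, capped at $1/2$. This bound is optimal up to a constant factor, even among randomized methods, when $n\ge4$, $m\ge2n$ and $\delta$ is below a fixed negative power of $m$. Convergence is quadratic if the Jacobian is Lipschitz and an error bound holds on the identified face.

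**Keywords:** variational inequalities, active constraints, degeneracy, Newton's method, oracle complexity.

## 0. INTRODUCTION

This paper is about finding the constraints that are active at a solution of a monotone variational inequality on a polytope.

Dussault and Marcotte [6, 15] decrease the gap function by solving linear programs. Their main theorem gives global convergence for monotone differentiable mappings. Under strong monotonicity and strict complementarity, it also gives finite identification of the active constraints and quadratic convergence.

Strict complementarity underlies the classical identification theory (Burke and Moré [4]), and bounds on the identification time typically involve the smallest positive multiplier (Bomze, Rinaldi and Zeffiro [2]). The closest results for degenerate problems are those of Facchinei, Fischer and Kanzow [9], Yamashita, Dan and Fukushima [20], and Oberlin and Wright [17]. They compare the slacks with a threshold that dominates the distance to a solution, and obtain the threshold from an error bound or a similar regularity property. More recently, Díaz et al. [5] obtained finite-time bounds without strict complementarity, assuming metric subregularity and leaving the weakly active constraints undecided. For linear programs, these constraints are treated in [21]. Fast local convergence to degenerate solutions has likewise been studied under error bounds (Facchinei, Fischer and Herrich [8], Lee and Wright [14]).

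We use no threshold. The algorithm stays on one face of the polytope, whose proper faces have all been proved to contain no solution, and it leaves that face only after proving the same of it. Theorem 1 shows that this identifies the active set for every continuous monotone or pseudomonotone mapping. No uniqueness, differentiability, strict complementarity or error bound is assumed. For Lipschitz mappings the theorem bounds the number of evaluations. For mappings with a Lipschitz Jacobian it gives quadratic convergence under an error bound restricted to the identified face, a condition that can hold when no Hölderian error bound holds on the polytope.

Theorem 2 shows that the evaluation bound is optimal in the range given in the abstract. We also prove that no deterministic method can supply a valid vanishing threshold for all monotone problems, so the earlier technique does not extend to this generality.

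Several tools are borrowed. The Newton subproblem combines that of [6] with the step control of the LP-Newton method [8]. Separation by a line search is classical (see Solodov and Svaiter [18]). Anagnostides et al. [1] used strict cuts of this kind in an ellipsoid method that reaches a small gap in polynomial time. The lower bound uses the nested cubes of Nemirovski and Yudin [16], random signs as in [3], and local smoothing as in [11].

## 1. Problem definition

Let $\Phi=\{x\in\mathbb R^n: Bx\le b\}$ be a nonempty polytope of diameter $D$, given by $m$ inequalities. Write $s(x)=b-Bx$ for the slacks and $I(x)=\{i:s_i(x)=0\}$ for the active set. Norms are Euclidean unless indicated, and logarithms are to base 2.

Let $F:\Phi\to\mathbb R^n$ be continuous. The solution set
$$S=\{x\in\Phi:\ (x-y)^TF(x)\le0\ \text{ for all }y\in\Phi\}$$
is nonempty by Brouwer's theorem. Throughout we assume, as in [18], that
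$$(y-x^*)^TF(y)\ge0\qquad\text{for all }x^*\in S,\ y\in\Phi. \tag{M}$$
Monotone and pseudomonotone mappings satisfy (M). Conversely, a point $x^*\in\Phi$ satisfying these inequalities for all $y$ is a solution, as one sees by letting $y$ tend to $x^*$ along a segment. Hence $S$ is convex and compact.

**Definition 1.** For $x\in\Phi$ and $v\in\mathbb R^n$, let
$$\gamma(x,v)=\max_{z\in\Phi}(x-z)^Tv,\qquad |v|_\Phi=\max_{y,z\in\Phi}(y-z)^Tv .$$
The *gap function* is $g(x)=\gamma(x,F(x))$. It is continuous and nonnegative, and vanishes exactly on $S$.

Faces are nonempty, and $\Phi$ is one of them. The relative interior $\operatorname{ri}G$ of a face $G$ consists of the points of $G$ whose active constraints are active on all of $G$.

**Definition 2.** A face $G$ is *clear* if $S\cap G\subset\operatorname{ri}G$. The set $S\cap G$ may be empty.

**Definition 3.** The *margin* $\delta$ is the smaller of $1/2$ and the least value of $g$ on a face disjoint from $S$. It is $1/2$ if there is no such face.

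By compactness, $\delta>0$ for every problem. If $F$ is strongly monotone with modulus $\alpha$, then $g(x)\ge\alpha\|x-x^*\|^2$. In that case $\delta\ge\min\{1/2,\alpha\Delta^2\}$, where $\Delta$ is the distance from $x^*$ to the nearest face not containing it. The multipliers play no role in this bound.

For counting evaluations, and only for that, we assume that some $\Lambda\ge1$ satisfies
$$|F(x)|_\Phi\le\Lambda,\qquad (y-x)^T[F(x+\theta(y-x))-F(x)]\le\Lambda\theta \tag{L}$$
for all $x,y\in\Phi$ and $\theta\in[0,1]$. An $L$-Lipschitz mapping satisfies (L) with $\Lambda=\max\{1,\,D\max\|F\|,\,LD^2\}$. We call $F$ *normalized* if (L) holds with $\Lambda=1$. One *evaluation* returns $F(x)$, together with the Jacobian $F'(x)$ if that is used.

## 2. A linear programming subproblem on a face

**Proposition 1.**

1. $\gamma(x,v)=\min\{\mu^Ts(x): B^T\mu+v=0,\ \mu\ge0\}$.
2. The function $\gamma(\cdot,v)$ is affine and nonnegative on $\Phi$, and $|\gamma(x,v)-\gamma(x,v')|\le D\|v-v'\|$.
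3. Every $x^*\in\operatorname{ri}G$ has a neighborhood $U$ in $G$ such that
$$\gamma(y,v)\le2\gamma(x,v)\qquad\text{for all }x,y\in U,\ v\in\mathbb R^n. \tag{1}$$

*Proof.* The first statement is linear programming duality, and the second follows from the definition. For the third, choose $U$ so that $2x-y\in G$ whenever $x,y\in U$. Then $2\gamma(x,v)=\gamma(y,v)+\gamma(2x-y,v)\ge\gamma(y,v)$. ∎

Given $x\in G$ and a matrix $J$, consider the linear program in $(y,\mu,t)$
$$\begin{aligned}\text{Min }\ &\mu^Ts(x)+g(x)\,t\\ \text{s.t. }\ &F(x)+J(y-x)+B^T\mu=0,\quad\mu\ge0,\\ &y\in G,\quad\|y-x\|_\infty\le t .\end{aligned} \tag{2}$$
By Proposition 1, it amounts to minimizing over $y\in G$ the function
$$\gamma\bigl(x,F(x)+J(y-x)\bigr)+g(x)\|y-x\|_\infty , \tag{3}$$
so it has a solution. Up to a constant, the objective of the subproblem of [6] is $\mu^Ts(x)+y^TF(x)$. We have replaced its second term and confined $y$ to $G$.

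**Definition 4.** The *facial error bound* holds at $x^*\in S\cap\operatorname{ri}G$ if, for some $\kappa$,
$$\operatorname{dist}(x,S\cap G)\le\kappa\, g(x)\qquad\text{for all }x\in G\text{ near }x^*. \tag{E}$$

We shall use Hoffman's bound [12]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

**Proposition 2.** Condition (E) holds in each of the following cases.

1. $F$ is differentiable at $x^*$ and $Z^TF'(x^*)Z$ is nonsingular, where the columns of $Z$ form an orthonormal basis of the directions of $G$. This includes differentiable strongly monotone mappings.
2. $S$ is a polyhedron, for instance a point, and the usual error bound $\operatorname{dist}(x,S)\le\kappa'\|x-\operatorname{Proj}_\Phi(x-F(x))\|$ holds for $x\in\Phi$ near $x^*$.

*Proof.* For $x\in G$ near $x^*$ we have $I(x)=I(x^*)$, and the other slacks are bounded away from zero. So there is $\tau>0$ such that $x+\tau u\in\Phi$ for every feasible unit direction $u$ at such an $x$. Thus $g(x)\ge-\tau u^TF(x)$.

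In case 1 this gives $g(x)\ge\tau\|Z^TF(x)\|$, and in particular $Z^TF(x^*)=0$. By nonsingularity, $g(x)$ is at least a positive multiple of $\|x-x^*\|$ near $x^*$.

In case 2, the point $p=\operatorname{Proj}_\Phi(x-F(x))$ satisfies $(x-p)^TF(x)\ge\|x-p\|^2$. Taking $u$ along $p-x$ gives $g(x)\ge\tau\|x-p\|$. By Hoffman's bound, $\operatorname{dist}(x,S\cap G)$ is at most a constant times $\operatorname{dist}(x,S)$ for $x\in G$. ∎

## 3. A face-restricted algorithm

We need a *center* and a *size* for polytopes $P$ of dimension $d\ge1$, with volumes taken in the affine hull. Either of two choices will do.

- The center is the centroid and the size is the volume. A cut through the center retains at most the fraction $1-1/e$ of the size (Grünbaum [10]).
- The size is the largest volume of an inscribed ellipsoid. The center is that of any inscribed ellipsoid with at least $0.99$ times this volume. A cut through the center retains at most the fraction $0.845/0.99^2$ of the size (Tarasov, Khachiyan and Erlikh [19]). See [13] for the polynomial-time computation of such ellipsoids.

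In both cases the center lies in $\operatorname{ri}P$, and a cut through it multiplies the size by at most $0.9$. The size is monotone under inclusion, and $\operatorname{size}(x+\eta P)=\eta^d\operatorname{size}(P)$. A single point is its own center.

**Procedure TEST$(H,\varepsilon)$**, for a face $H$ and $0<\varepsilon\le1/2$

Set $d\leftarrow\dim H$, $P\leftarrow H$, $\theta\leftarrow1$, $\eta\leftarrow\varepsilon$, $j\leftarrow0$.

REPEAT

1. Let $c$ be the center of $P$. Find $y\in\Phi$ with $(c-y)^TF(c)=g(c)$.
2. IF $g(c)\le\varepsilon$, make a NORM CUT: record $c$ and set $a\leftarrow c$.

   ELSE make a COST CUT: halve $\theta$ as long as $(c-y)^TF(c+\theta(y-c))<\varepsilon/2$, then set
   $$a\leftarrow F(c+\theta(y-c)),\qquad \eta\leftarrow\min\{\eta,\ \theta\varepsilon/(2|a|_\Phi)\}.$$
3. Set $P\leftarrow P\cap\{v:a^T(v-c)\le0\}$ and $j\leftarrow j+1$.

UNTIL $a^Tv$ is constant on $H$, or $0.9^{\,j}<\eta^d$.

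RETURN a recorded point of least norm. If there is none, FAIL.

**Procedure SEARCH$(\varepsilon)$**

Set $G\leftarrow\Phi$ and $x\leftarrow$ TEST$(\Phi,\varepsilon)$.

FOR $i=1,\dots,m$: let $H=G\cap\{s_i=0\}$. IF $H\ne\emptyset$, $H\neq G$ and TEST$(H,\varepsilon)$ returns a point $y$, set $(x,G)\leftarrow(y,H)$.

RETURN $(x,G)$.

**Algorithm B**

Set $(x,G)\leftarrow$ SEARCH$(1/2)$.

WHILE $g(x)>0$, update by the first of the following steps that succeeds.

1. NEWTON STEP. Solve (2) with $J=F'(x)$, or with any matrix if there is no Jacobian. IF $g(y)\le g(x)/2$ and $\|y-x\|\le\sqrt{g(x)}$, set $x\leftarrow y$.
2. STAY ON THE FACE. IF TEST$(G,g(x)^2)$ returns a point $y$, set $x\leftarrow y$.
3. CHANGE FACE. Set $(x,G)\leftarrow$ SEARCH$(g(x)^2)$.

The iterates are denoted $x_0,x_1,\dots$. We add three comments.

1. A failed test will prove that the face contains no solution. A successful test does not prove the opposite, so the current face is always provisional.
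2. The algorithm uses none of $\Lambda$, $\delta$ and $\kappa$. It does not signal the moment at which the face becomes final.
3. Norm cuts serve to make the whole sequence converge when there are several solutions.

## 4. Convergence analysis

We begin with the two procedures.

**Proposition 3.** TEST$(H,\varepsilon)$ terminates, and any point $x$ it returns lies in $H$ and satisfies $g(x)\le\varepsilon$. If $x^\circ\in S\cap H$, the test does not fail, and $\|x\|\le\|x^\circ\|+\varepsilon D$. Under (L) it uses $O(n\log(2\Lambda/\varepsilon))$ evaluations.

*Proof.* In a cost cut, $(c-y)^TF(c)>\varepsilon$. By uniform continuity, the halving stops as soon as $\theta$ is below a positive number independent of $c$ and $y$. As $F$ is bounded, $\eta$ stays bounded away from zero, and the loop ends. A returned point was recorded, so it lies in $H$ and has gap at most $\varepsilon$.

Under (L), every $\theta\le\varepsilon/(2\Lambda)$ is accepted. Hence $\theta\ge\varepsilon/(4\Lambda)$ and $\eta\ge\varepsilon^2/(8\Lambda^2)$ throughout. There are therefore $O(n\log(2\Lambda/\varepsilon))$ passes. Each uses at most two evaluations, apart from the halvings, which number at most $\log(4\Lambda/\varepsilon)$ in all.

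Now let $x^\circ\in S\cap H$. For a cost cut made with $z=c+\theta(y-c)$, condition (M) gives $a^T(x^\circ-z)\le0$. Therefore
$$a^T(x^\circ-c)\le a^T(z-c)\le-\theta\varepsilon/2<0. \tag{4}$$

Suppose the loop ends because $a^Tv$ is constant on $H$. By (4), the last cut is a norm cut. Then $c^T(x^\circ-c)=0$, so the recorded point $c$ has $\|c\|\le\|x^\circ\|$.

Otherwise, take the final $\eta$ and let $H_\eta=x^\circ+\eta(H-x^\circ)\subset H$. We have
$$\operatorname{size}(P)\le0.9^{\,j}\operatorname{size}(H)<\operatorname{size}(H_\eta),$$
so some $v\in H_\eta$ was removed. No cost cut removes it, since (4) gives $a^T(v-c)\le-\theta\varepsilon/2+\eta|a|_\Phi\le0$. Hence $c^T(v-c)>0$ for a recorded point $c$, and $\|c\|<\|v\|\le\|x^\circ\|+\varepsilon D$. ∎

**Proposition 4.** At every iteration $G$ is clear, $x_k\in G$, and $g(x_{k+1})\le g(x_k)/2$. Let $K$ be the first index with $g(x_K)<\delta$. Then $K\le\log(1/\delta)$. From iteration $K$ on, the face is a fixed face $G^*$ meeting $S$, step 3 is never executed, and $x_k\in\operatorname{ri}G^*$.

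*Proof.* The first test in SEARCH succeeds because $S\ne\emptyset$. Let $(x,G)$ be the output, and let $i$ be a constraint that is not active on all of $G$. When $i$ was examined, the current face $G'$ contained $G$, and $G'\cap\{s_i=0\}$ was either empty or failed its test. By Proposition 3, $S\cap G\cap\{s_i=0\}=\emptyset$. So $G$ is clear. Also $x\in G$ and $g(x)\le\varepsilon$.

Steps 1 and 2 keep $x$ in $G$. Since $g(x_0)\le1/2$, every step at least halves the gap. Thus $g(x_k)\le2^{-k-1}$, which gives the bound on $K$.

Suppose $g(x_k)<\delta$. By the definition of $\delta$, the smallest face $H$ containing $x_k$ contains a solution. We have $H\subset G$, and that solution lies in $\operatorname{ri}G$ because $G$ is clear. Hence $H=G$, which means $x_k\in\operatorname{ri}G$. As $G$ meets $S$, no later test of $G$ fails, and $G$ never changes again. ∎

**Proposition 5.** The sequence $\{x_k\}$ ends at, or converges to, a point $x^*\in S\cap\operatorname{ri}G^*$.

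*Proof.* Since $G^*$ is clear and $g(x_k)\to0$, it suffices to show that an infinite sequence converges. The Newton steps taken after iteration $k$ have total length at most $\sum_{j\ge k}\sqrt{g(x_j)}$, which tends to zero. This settles the case in which step 2 is used finitely often.

Otherwise, let $x^\circ$ be the unique point of least norm in the compact convex set $S\cap G^*$. By Proposition 3, every accumulation point of the outputs of step 2 lies in $S\cap G^*$ and has norm at most $\|x^\circ\|$. These outputs therefore converge to $x^\circ$. By the bound on the Newton steps, so does the whole sequence. ∎

**Proposition 6.** Assume (L), and let $0<\varepsilon\le\delta$. An iterate with $g(x_k)<\varepsilon$ is obtained within
$$O\Bigl(n\log(2\Lambda)\,\bigl[m\log(1/\delta)+\log(1/\varepsilon)\bigr]\Bigr)$$
evaluations. The implied constant is absolute.

*Proof.* At most $\log(1/\varepsilon)$ iterations start with $g(x_k)\ge\varepsilon$, and step 1 costs one evaluation in each. Let $\varepsilon_0=1/2,\varepsilon_1,\dots$ be the tolerances used in the initialization and in those of these iterations that reach step 2.

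After tolerance $\varepsilon_t$ has been used, the gap is at most $\varepsilon_t$. So $\varepsilon_{t+1}\le\varepsilon_t^2$. The last tolerance is at least $\varepsilon^2$, whence
$$\sum_t\log(1/\varepsilon_t)\le4\log(1/\varepsilon).$$
In the same way, the terms arising before $x_K$ is obtained sum to at most $4\log(1/\delta)$.

A test at tolerance $\varepsilon_t$ costs $O(n\log(2\Lambda)\log(1/\varepsilon_t))$ evaluations. Each tolerance is used in at most $m+2$ tests before $x_K$ is obtained, and in one test afterwards. ∎

We now turn to the local behavior.

**Proposition 7.** Suppose that the sequence is infinite, that $F$ has a Lipschitz Jacobian near $x^*$, and that (E) holds at $x^*$. Then step 1 succeeds for all large $k$, and
$$g(x_{k+1})=O(g(x_k)^2),\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof.* Take $k$ large, and write $x=x_k$, $r=g(x)$ and $\ell(y)=F(x)+F'(x)(y-x)$. Let $\bar x$ be the point of $S\cap G^*$ nearest to $x$. Then $\|\bar x-x\|\le\kappa r$, and both points lie in the neighborhood $U$ of Proposition 1.

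By (1), $\gamma(x,F(\bar x))\le2g(\bar x)=0$. Since $\|F(\bar x)-\ell(\bar x)\|=O(r^2)$, the function (3) has value $O(r^2)$ at $\bar x$. Its minimizer $y$ therefore satisfies
$$\gamma(x,\ell(y))=O(r^2),\qquad\|y-x\|=O(r).$$
In particular $y\in U$, and (1) gives
$$g(y)\le2\gamma(x,F(y))\le2\gamma(x,\ell(y))+2D\|F(y)-\ell(y)\|=O(r^2).$$
Both conditions of step 1 hold once $r$ is small. Summing the subsequent steps, and using the halving of the gap, we get
$$\|x_{k+1}-x^*\|=O\Bigl(\sum_{j>k}g(x_j)\Bigr)=O(g(x_{k+1}))=O(g(x_k)^2).$$
Finally $g(x_k)=O(\|x_k-x^*\|)$, because $g$ is Lipschitz near $x^*$ and $g(x^*)=0$. ∎

**Proposition 8.** If $G^*$ is a vertex, or if $F$ is affine, the algorithm ends at a solution after finitely many iterations.

*Proof.* If $G^*$ is a vertex, then $x_K$ is that vertex and is a solution.

Let $F$ be affine, and suppose the sequence is infinite. A nonnegative affine function on $G^*$ that vanishes at a point of $\operatorname{ri}G^*$ vanishes on all of $G^*$. Applying this to $\gamma(\cdot,F(y))$, and recalling that $G^*$ is clear, we obtain
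$$S\cap G^*=\{y\in G^*:\gamma(x^*,F(y))\le0\}.$$
The function $y\mapsto\gamma(x^*,F(y))$ is a maximum of finitely many affine functions. Hoffman's bound and (1) thus give a constant $\kappa$ with
$$\operatorname{dist}(y,S\cap G^*)\le\kappa\,\gamma(x,F(y))\qquad(y\in G^*,\ x\in U). \tag{5}$$
Taking $y=x$ yields (E), so step 1 eventually always succeeds.

Let $y$ minimize (3) at $x=x_k$, and let $\bar y$ be its nearest point in $S\cap G^*$. Then $\gamma(x,F(\bar y))=0$. Comparing the values of (3) at $y$ and $\bar y$ gives
$$\gamma(x,F(y))\le g(x)\|\bar y-y\|\le\kappa\,g(x)\,\gamma(x,F(y)).$$
Once $\kappa g(x)<1$, this forces $\gamma(x,F(y))=0$. By (5), $y\in S$, a contradiction. ∎

These propositions add up to the main result.

**Theorem 1.** *Let $F$ be continuous on the polytope $\Phi$ and satisfy (M), as every monotone or pseudomonotone mapping does. Let $\{x_k\}$ be generated by algorithm B.*

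1. *We have $g(x_{k+1})\le g(x_k)/2$, and the sequence ends at or converges to a solution $x^*$.*
2. *There is $K\le\log(1/\delta)$ such that $I(x_k)=I(x^*)$ for all $k\ge K$. No solution has an active set strictly containing $I(x^*)$.*
3. *Under (L), the iterate $x_K$ is obtained within $O(mn\log(2\Lambda)\log(1/\delta))$ evaluations. For $0<\varepsilon\le\delta$, a further $O(n\log(2\Lambda)\log(1/\varepsilon))$ evaluations bring the gap below $\varepsilon$.*
4. *If $F$ has a Lipschitz Jacobian near $x^*$ and (E) holds there, convergence is finite or Q-quadratic, and eventually only Newton steps are taken. If $F$ is affine or $x^*$ is a vertex, convergence is finite.*

*Proof.* Parts 1 and 2 follow from Propositions 4 and 5, since all points of $\operatorname{ri}G^*$ have the same active set. A solution $\hat x$ with $I(\hat x)\supset I(x^*)$ lies in $G^*$, hence in $\operatorname{ri}G^*$, so $I(\hat x)=I(x^*)$. Part 3 is given by Proposition 6 and its proof, and part 4 by Propositions 7 and 8. ∎

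**Remarks.**

1. By Proposition 2, part 4 covers the strongly monotone case of [6] without strict complementarity. A Lipschitz Jacobian is tacitly used in [6] as well: for $F(x)=x+x|x|^{1/2}$ on $[-1,1]$, Newton's method has order $3/2$.

2. Let $\Phi=[0,1]^2$ and $F(x)=(\exp(-1/x_1^2),\,e^{x_2}-2)$, with first component zero at $x_1=0$. The solution is $(0,\ln2)$. Its multiplier is zero, and no Hölderian error bound holds. Newton's method maps $x_1>0$ to $x_1-x_1^3/2$, so it converges sublinearly and never reaches the constraint. Algorithm B reaches it, and converges at least quadratically by case 1 of Proposition 2.

3. All subproblems can be made linear programs, at the cost of part 3. Following [7], take the center of a largest ball of $\operatorname{aff}H$ contained in $P$, and call its radius $\operatorname{rad}P$. Replace the condition $0.9^{\,j}<\eta^d$ by $\operatorname{rad}P<\eta\operatorname{rad}H$. While the loop runs, each center is at distance at least $\eta\operatorname{rad}H$ from all earlier ones, so TEST is finite. The rest of the proof of Proposition 3, apart from the count, applies with $(\operatorname{rad}P)^d$ as the size.

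## 5. Lower bounds

A *method* knows $B$ and $b$. It chooses points of $\Phi$ adaptively, and receives $F$ and all its derivatives at each of them. We first show that the factor $m$ in Theorem 1 is necessary. The idea is to hide an independent convex problem near each of many facets.

**Proposition 9.** Let $d,q\ge1$ be integers and $\rho=72^{-q}(dq)^{-2}$. There is a random convex 1-Lipschitz function $\varphi$ on $\mathbb R^d$ with the following properties.

1. $\varphi(w)\le\|w\|_\infty+1$ for all $w$, and $\varphi(w^\circ)\le-\rho$ for some $w^\circ\in[-1,1]^d$.
2. Suppose a deterministic procedure chooses at most $N$ points in succession, and is shown $\varphi$ on the ball of radius $\rho$ about each. With probability at least $1-3N/(dq)$, we have $\varphi\ge\rho$ on all these balls.

*Proof.* For $0\le l<q$ and $1\le i\le d$, draw a *pair* $(\sigma^l_i,\beta^l_i)$ of *level* $l$. The sign $\sigma_i^l$ is uniform on $\{-1,1\}$, the offset $\beta^l_i$ is uniform on $[1/4,1/2]$, and all are independent. Put
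$$r_l=4^{-l},\qquad t_l=18^{-l},\qquad c^0=0,\qquad c^{l+1}=c^l-\tfrac34r_l\sigma^l .$$
Let $\varphi$ be the maximum of all the *pieces*
$$t_l\bigl(\|w-c^l\|_\infty-r_l\bigr),\qquad t_l\bigl(\sigma_i^l(w_i-c_i^l)+r_l\beta_i^l\bigr).$$

For $l'\ge l$ we have $\|c^{l'}-c^l\|_\infty\le r_l-r_{l'}$. Consequently
$$\text{every piece of level }l'\ge l\text{ is at most }t_{l'}\bigl(\|w-c^l\|_\infty+r_l\bigr). \tag{6}$$
With $l=0$ this gives the upper bound in statement 1. At $w^\circ=c^q$ we have $\|w^\circ-c^l\|_\infty\le r_l-r_q$ and $\sigma_i^l(w_i^\circ-c_i^l)\le-r_l/2-r_q$. Thus every piece is at most $-t_lr_q\le-\rho$ there.

For statement 2 we simulate the answers. Given a point $w$, go to the lowest level $l$ that has undisclosed pairs. Disclose the one with the largest *score* $t_l(|w_i-c_i^l|+r_l\beta_i^l)$, breaking equalities by index. Repeat, passing to the next level when necessary, until a disclosed sign equals the sign of $w_i-c_i^l$, with zero counted as positive. Call this a *match*, and let $l$ be its level. Answer with the maximum of the pieces whose pairs are disclosed and of the norm pieces of levels at most $l$.

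Given the offsets and the signs already disclosed, each disclosure is a match with probability $1/2$. The waiting time for $N$ matches has mean $2N$. So the pairs run out with probability at most $2N/(dq)$.

Say that a *near miss* occurs if, at a match, an undisclosed pair of the same level has a score within $2\rho$ of the matched score. Fix all variables except one offset $\beta_i^l$. As long as its pair is undisclosed, the simulation coincides with the one for $\beta_i^l=1/4$. A near miss by this pair therefore requires $\beta_i^l$ to lie in one of at most $N$ fixed intervals of length $2\rho\,72^l$. Summing over all pairs, a near miss has probability at most
$$dq\cdot N\cdot 8\rho\,72^{q-1}\le N/(dq).$$

Suppose neither event occurs. At a match of level $l$, put $A=\|w-c^l\|_\infty$. The value of the answer at $w$ is at least the matched score. It is also at least
$$t_l\max\{r_l/4,\ A-r_l\}\ge t_l(A+r_l)/9 .$$
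By (6), all pieces of higher level are smaller by at least $t_lr_l/18\ge2\rho$. The undisclosed pieces of level $l$ are smaller by at least $2\rho$, as there is no near miss. Since all pieces are 1-Lipschitz, the answer equals $\varphi$ on the ball of radius $\rho$, and is at least $t_lr_l/4-\rho\ge\rho$ there. By induction, the simulation is the true run. ∎

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge4$, $m\ge2n$ and $0<\delta_0\le m^{-C_0}$. There is a polytope in $\mathbb R^n$, given by $m$ inequalities, on which every randomized method using at most $c_0\,mn\log(1/\delta_0)$ evaluations fails, for some $F$, to name the active set of the solution with probability greater than $1/3$. This $F$ is normalized, has margin at least $\delta_0$, is the gradient of a $C^\infty$ strongly convex function, and has a strictly complementary solution.*

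*Proof.* **The polytope.** Let $d=n-3$ and $p=m-n-1$, so that $d\ge n/4$ and $p\ge3m/8$. Write $x=(u,w,z)\in\mathbb R^2\times\mathbb R^d\times\mathbb R$. The first $p$ slacks are
$$s_i(x)=u_2-2iu_1+i^2,\qquad i=1,\dots,p.$$
The other $n+1$ slacks are
$$u_1,\qquad p^2+1-u_2,\qquad w_j+2\ \ (j\le d),\qquad z+2,\qquad n-1-z-\textstyle\sum_jw_j .$$
The diameter is polynomial in $m$, every slack is $2m$-Lipschitz, and $\|(w,z)\|_\infty\le3n-7$ on $\Phi$.

At any $x\in\Phi$, at most two of the first $p$ slacks are below 1. Indeed, for $i<j<k\le p$, the slack $s_j$ equals a convex combination of $s_i$ and $s_k$ minus $(j-i)(k-j)$. If $s_i,s_k<1$, it would be negative.

**The functions.** Let $q\ge600$ be an integer, fixed below, and let $N=\lfloor pdq/600\rfloor$. From Proposition 9 draw independent functions $\varphi_1,\dots,\varphi_p$ with parameters $(d,q)$ and radius $\rho$. Draw one more, $\psi$, with parameters $(1,30N)$ and radius $\rho'$. Put $\zeta=\rho/(12n)$ and $\rho_1=\zeta/(6m)$, and define
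$$e_i(x)=\frac{\max\{\varphi_i(w),\rho\}}{12n}-s_i(x)\quad(i\le p),\qquad e_i(x)=\frac14-s_i(x)\quad(i>p).$$
Let $h^+=\max\{0,e_1,\dots,e_m\}$. For an index $i_0\le p$ chosen later, define $h^-$ in the same way, with $\rho$ replaced by $-\rho$ in $e_{i_0}$ only.

In both cases each $e_i$ is convex and $3m$-Lipschitz, and $e_i\le1/4-s_i$ on $\Phi$. So if $x\in\Phi$ and $s_i(x)\ge1$, then $e_i<0$ within distance $2\rho_1$ of $x$.

Let $\chi$ be a smooth even probability density supported in the unit ball, with $\int\|\nabla\chi\|=O(n^{3/2})$. A product of one-dimensional densities supported in $[-n^{-1/2},n^{-1/2}]$ will do. Write $[h]_r$ for the convolution of $h$ with $r^{-n}\chi(\cdot/r)$. If $h$ is convex and $L$-Lipschitz, then $[h]_r$ is smooth, convex, $L$-Lipschitz and at least $h$. Its gradient is $O(Ln^{3/2}/r)$-Lipschitz.

Choose $0<\tau\le1/(2m)$ so that $\tau|s_i|\le\rho'/2$, for all $i$, within distance 1 of $\Phi$. Let $R=1+\max_\Phi\|x\|$ and $\nu_1=\min\{\rho',\zeta/(12n)\}$. Choose $\nu_2>0$ with $\nu_2R^2<\min\{\zeta/4,\nu_1\tau\rho_1\}$. Define
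$$f^\pm=[h^\pm]_{\rho_1}+\nu_1\bigl[\max\{\psi(z),\tau s_{i_0}\}\bigr]_{\rho'/2}+\nu_2\|x\|^2,$$
$$f^0=[h^+]_{\rho_1}+\nu_1[\psi(z)]_{\rho'/2}+\nu_2\|x\|^2 .$$
The function $f^0$ does not depend on $i_0$. On $\Phi$, each of the last two terms of $f^\pm$ lies in $[0,\zeta/4]$, and $f^\pm\ge h^\pm\ge0$.

**The solutions.** At $(u,w,z)=((1,2),0,0)$ all slacks are at least 1, so $\min_\Phi f^\pm\le\zeta/2$. On the other hand, $f^+\ge\zeta$ wherever any constraint is active, and $f^-\ge\zeta$ wherever a constraint other than $i_0$ is active. Hence the minimizer of $f^+$ has an empty active set, and that of $f^-$ has active set contained in $\{i_0\}$.

Let $w^\circ$ and $z^\circ$ be the points given by Proposition 9 for $\varphi_{i_0}$ and $\psi$. At $x^\circ=((i_0,i_0^2),w^\circ,z^\circ)$, the slack $s_{i_0}$ is zero and all others are at least 1. The functions $e_i$ defining $h^-$ are thus at most $-\zeta$ at $x^\circ$, and $h^-=0$ within distance $2\rho_1$ of $x^\circ$.

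Let $x'$ be obtained from $x^\circ$ by decreasing $u_2$ by $\rho_1$. Within distance $\rho'/2$ of $x'$ we have $\psi\le-\rho'/2\le\tau s_{i_0}$. Therefore
$$f^-(x')=-\nu_1\tau\rho_1+\nu_2\|x'\|^2<0 .$$
So the minimizer of $f^-$ on $\Phi$ is not an unconstrained minimizer. Constraint $i_0$ is then active there, with a positive multiplier.

In both cases, $f^\pm\ge\zeta$ on every face that misses the minimizer. By convexity, the gap function of $\nabla f^\pm$ is at least $f^\pm-\min_\Phi f^\pm\ge\zeta/2$ on such a face.

**Normalization.** The smoothing bounds and the inequality $\nu_1\le\rho'$ show that $\nabla f^\pm$ satisfies (L) with $\Lambda_0=m^{C_1}/\rho$, for an absolute constant $C_1$. Thus $F^\pm=\nabla f^\pm/\Lambda_0$ is normalized. Since $\rho\ge288^{-q}m^{-2}$, its margin is at least
$$\zeta/(2\Lambda_0)\ge2^{-17q}m^{-C_2}$$
for an absolute constant $C_2$. Take $q=\lfloor\log(1/\delta_0)/34\rfloor$ and $C_0$ large. Then $q\ge600$, the margin is at least $\delta_0$, and $N\ge c_0mn\log(1/\delta_0)$ for a suitable $c_0$.

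**Indistinguishability.** Run the method for $N$ evaluations on $\nabla f^0/\Lambda_0$. Let $N_i$ be the number of its points with $s_i<1$. Only the answers at these points depend on $\varphi_i$, and they depend on it only within distance $2\rho_1\le\rho$ of their $w$-components.

Since $\sum_{i\le p}N_i\le2N$, Markov's inequality provides an index $i_0$ with
$$\Pr(N_{i_0}>dq/30)\le60N/(pdq)\le1/10 .$$
Condition on the random choices of the method and on all functions except $\varphi_{i_0}$. Apply Proposition 9 to the first $\lfloor dq/30\rfloor$ points with $s_{i_0}<1$. With probability at least $9/10$, we have $\varphi_{i_0}\ge\rho$ on the corresponding balls. In the same way, with probability at least $9/10$, we have $\psi\ge\rho'$ within distance $\rho'$ of the $z$-components of all $N$ points.

With probability at least $7/10$, none of these three exceptions occurs. Then $f^+$, $f^-$ and $f^0$ coincide near every point chosen, so the method gives the same output for $F^+$ and $F^-$. Their active sets differ, so the two error probabilities sum to at least $7/10$. Some realization of $F^+$ or $F^-$ therefore has error probability at least $0.35$. ∎

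Algorithm B finds a minimal face among those meeting $S$. The identification statement in [6] concerns the smallest face $T$ containing $S$, and the two agree when the solution is unique. Our last result shows that $T$ cannot be identified in general, and that valid thresholds cannot be computed either.

**Proposition 10.** Let $\Phi=[0,1]^2$. Consider a deterministic method that makes an announcement after each evaluation. In each of the following cases there is a $C^\infty$ convex function $f$ such that the stated failure occurs for $F=\nabla f$.

1. If the method announces faces, infinitely many of them differ from $T$.
2. If it announces points $x_k$ and radii $\rho_k\ge 0$, then either $\rho_k\not\to0$, or $\operatorname{dist}(x_k,S)>\rho_k$ infinitely often.

*Proof.* Let $\omega$ be a smooth convex function that vanishes on $(-\infty,0]$, is positive elsewhere, and satisfies $\omega'\le1$. Suppose $f\ge0$ is smooth and convex on $\mathbb R^2$, and positive on a finite set $X$. For an affine function $\ell$ and $0<\epsilon,\tau\le1$, put
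$$\tilde f=f+\tau\,\omega(\epsilon\ell-f).$$
This function is convex, because $(a,b)\mapsto a+\tau\omega(b-a)$ is convex and nondecreasing in $a$. It is at least $f$, and its zero set is $\{f=0,\ \ell\le0\}$. For small $\epsilon$, it equals $f$ near $X$. At the $j$-th use of this operation, choose $\tau$ so that the change is at most $2^{-j}$ in the $C^j$ norm on the disc of radius $j$.

Start with $f=0$, and let $X$ be the set of points already answered. We keep the zero set in $\Phi$ equal to a rectangle $A_1\times A_2$ with nonempty interior. When the method chooses a point, first shrink $A_2$ to an interval inside $(0,1)$ that excludes the second coordinate of the point. Then $f$ is positive there, and we answer with the current $f$.

However $A_1$ is shrunk between evaluations, the functions increase to a $C^\infty$ convex limit consistent with all answers. Its solution set $S$ is the intersection of the rectangles.

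In case 1, replace $A_1$ by its left half whenever the method announces $\Phi$. If this happens infinitely often, then $T=\{0\}\times[0,1]$, and all those announcements are wrong. Otherwise $T=\Phi$, and all but finitely many announcements are wrong.

In case 2, act whenever $\rho_k$ is less than a quarter of the length of $A_1$. Replace $A_1$ by whichever of its two outer quarters is farther from the first coordinate of $x_k$. This ensures $\operatorname{dist}(x_k,S)>\rho_k$. If it happens only finitely often, $\rho_k$ is eventually bounded away from zero. ∎

## 6. Conclusion

On a polytope, continuity and monotonicity suffice for a descent method to reach the exact active set of its limit in finitely many iterations. For normalized mappings with margin at least $\delta$, the worst-case number of evaluations needed for identification is $\Theta(mn\log(1/\delta))$ when $n\ge4$, $m\ge2n$ and $\delta\le m^{-C_0}$. With a Lipschitz Jacobian and the facial error bound, the final iterations converge quadratically. Each of them solves one linear program for the step and one for the gap.

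The complexity results count evaluations, and the cutting-plane safeguard requires more arithmetic than the line search of [6]. Two cases are not settled here: the optimal count when $m<2n$, and quadratic convergence under the usual error bound when $S$ is not polyhedral.
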